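# A Sharp Trade-off Between the Length and Number of Independent Random Walks for Estimating Kemeny's Constant on Large Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Huang and Lee estimate Kemeny's constant from $r$ independent random walks of length $l$ with uniformly random starts. We determine how far this pair of parameters can be improved. Consider reversible chains on $n\ge T/\epsilon$ nodes whose second largest eigenvalue modulus is at most $e^{-1/T}$, where $T$ is known and $\epsilon$ is the relative error, and write $l=cT\log(1/\epsilon)$. Let $T\to\infty$ and $\epsilon\to0$ with $l\gg\sqrt T\log(1/\epsilon)$. We prove that the least number of such walks is $T\epsilon^{-(1+o(1))\max\{2,\rho(c)\}}$, where $\rho$ is given by an explicit cycloid. There is a phase transition at $c_*=0.4155\ldots$. For fixed $c>c_*$, a reweighted count of returns needs only $O(T/\epsilon^2)$ walks, which is optimal, although plain truncation needs $c\ge1-o(1)$ to control its bias. For fixed $c<c_*$, every estimator needs polynomially more walks, even if it sees the whole trajectories. When $T=\epsilon^{-o(1)}$, the same threshold and exponents hold for simple random walks on unweighted graphs.

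**KEYWORDS:** Kemeny's constant; Monte Carlo algorithm; lower bound; phase transition

## 1 INTRODUCTION

Kemeny's constant $\mathcal K$ is the expected time that a Markov chain takes to reach a target drawn from its stationary distribution [2]. It is widely used to measure how well a network is connected. Li, Huang and Lee [1] estimate it by running $r$ independent walks for $l$ steps and counting their returns to their starting nodes. The walks need not communicate, so the method suits a GPU: $l$ is the work of one thread and $r$ is the number of threads.

In [1] and its refinements [4, 5], $l$ is chosen so that returns after time $l$ are negligible. This leaves open whether walks must really be that long, and how many additional walks can make up for shorter ones.

We answer both questions for independent, uniformly started walks on large graphs. Let $\epsilon$ be the relative error, let $e^{-1/T}$ be a known bound on the second largest eigenvalue modulus of a reversible chain, and put
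$$L:=\log(1/\epsilon),\qquad c:=\frac{l}{TL}.$$
All our results are asymptotic. They hold along any sequence of parameters with
$$T\to\infty,\qquad \epsilon\to0,\qquad \frac{l}{\sqrt T\,L}\to\infty. \tag{1}$$
For $0<c\le1/2$, define $\theta\in(0,\pi/3)$ and $\rho(c)$ by
$$c=\frac{2(1-\cos\theta)}{\theta+\sin\theta},\qquad \rho(c)=\frac{\pi}{\theta+\sin\theta}. \tag{2}$$
Thus $(\pi/\rho,\ \pi c/(2\rho))$ traces a cycloid. For $c>1/2$, put $\rho(c):=\rho(1/2)<2$. The value $\rho=2$ is reached at
$$c_*:=\tfrac4\pi(1-\cos\theta_*)=0.4155\ldots,\qquad\text{where }\ \theta_*+\sin\theta_*=\pi/2 .$$
Our contributions are as follows.

- First, we construct weights for the returns with which $O(T\epsilon^{-2})+T\epsilon^{-(1+o(1))\rho(c)}$ walks suffice whenever $n\ge T/\epsilon$. In particular, walks can be about 2.4 times shorter than truncation requires while their number stays $O(T/\epsilon^2)$.
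- Second, we prove a matching lower bound against every estimator that observes such walks. It shows that $c_*$ cannot be lowered and that $\rho$ is the exact exponent below it.
- Third, when $T=\epsilon^{-o(1)}$, we prove the lower bound below $c_*$ for simple random walks on unweighted graphs, even if degrees are observed.

**Table 1: The optimal exponent of $1/\epsilon$ in the number of walks**

| $c$ | $>c_*$ | 0.3 | 0.2 | 0.1 | $\to0$ |
|---|---|---|---|---|---|
| exponent | 2 | 2.70 | 3.98 | 7.88 | $\sim\pi/(4c)$ |

## 2 PRELIMINARIES

Let $\mathbf P$ be an ergodic, reversible transition matrix on $n$ nodes, with stationary distribution $(\pi_v)$ and eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Write $\lambda_*:=\max_{i\ge2}|\lambda_i|$ and $h_k:=\operatorname{tr}(\mathbf P^k)$. We use the standard facts
$$\mathcal K=\sum_{i=2}^n\frac1{1-\lambda_i}=\sum_{k=0}^\infty(h_k-1)\ge\frac{n-1}2,\qquad (\mathbf P^k)_{v,v}\le\pi_v+\lambda_*^k .$$
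Throughout, $\lambda:=e^{-1/T}$.

An *estimator* is given $n,T,\epsilon$ and $r$ independent trajectories $X^j_0,\dots,X^j_l$, whose starts are independent and uniform. It *succeeds* on a chain if its output is within $\epsilon\mathcal K$ of $\mathcal K$ with probability at least $2/3$. Let $r^*=r^*(l,\epsilon,T)$ be the least $r$ for which some estimator succeeds on all chains with $\lambda_*\le\lambda$ and $n\ge T/\epsilon$.

Differentiating (2) shows that $c$ increases with $\theta$ and that
$$\frac{d\log\rho}{d\log c}=-\frac{\sin\theta}{\theta}\in(-1,0). \tag{3}$$
Hence changing $T$ or $L$ by a factor $1\pm\kappa$ changes $\rho(c)L$ by a factor $1\pm O(\kappa)$.

## 3 THE STATE OF THE ART

Let $\hat h_k:=\frac nr\sum_{j=1}^r\mathbb 1\{X^j_k=X^j_0\}$. The estimator of [1] is $\sum_{k=0}^l(\hat h_k-1)$. Theorem 2 of [1] guarantees additive error $\epsilon n$ with $l\approx T\log(T/\epsilon)$ and $r=O(l^2\epsilon^{-2}\log l)$.

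Xia and Zhang [4, 5] keep the truncated sum and reduce the sampling. Their ImprovedMC [5] runs in time $O(\epsilon^{-3}l^4n^{1/2}\log^{3/2}n)$. The truncated sum has relative bias $\lambda^{l+1}$ when all nontrivial eigenvalues equal $\lambda$, so it needs $c\ge1-o(1)$ to keep this bias below $\epsilon$. Methods based on Laplacian solvers [3] or spanning trees [4, 6, 7] process the whole graph and lie outside our model.

The same model has been studied for a different task, approximating the spectral density. Cohen-Steiner et al. [8] give an algorithm. Jin et al. [9] and Peng et al. [10] give exponential lower bounds for weighted and unweighted graphs, respectively. As in [9], our hard instances consist of small pieces that a walk leaves and does not revisit. We know of no earlier trade-off between $l$ and $r$ for Kemeny's constant.

The closest analytic result is due to Brown and Grabovsky [11]. They show that a completely monotone function known on $[0,1]$ to precision $\delta$ is determined at $\zeta>1$ to precision $\delta^{(2/\pi)\arcsin(1/\zeta)+o(1)}$. That exponent is the case $\beta=0$ of our function $U$ below. In our problem the noise decays with time, and the target is an infinite sum of moments.

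We also borrow three general ideas. Reweighting counts to extrapolate beyond an observation window is familiar from unseen-species estimation [12]. The pairing of linear estimators with two-point lower bounds is developed in [13]. Blaschke products and discretized potentials are classical tools of approximation theory [14, 15].

## 4 WEIGHTED MONTE CARLO ALGORITHM

### 4.1 Mathematical Framework

Both of our bounds come from one rational function. In this subsection and in Lemma 4, we assume (1) and $c\le1/2$. Put
$$A:=\rho(c)L/2,\qquad \beta:=1-\cos\theta<1/2,\qquad s:=l/\sin\theta .$$
From (1) and (2),
$$\frac lT=\frac{4\beta A}\pi,\qquad \theta\asymp c,\qquad A\theta\asymp L,\qquad s\asymp TL,\qquad A\to\infty,\qquad \frac lA\to\infty. \tag{4}$$
For $0<\xi<1$ and $\zeta>0$, define
$$\psi(\xi):=\frac2{\pi^2}\,\frac{1-\beta\xi^2}{\xi\sqrt{1-\xi^2}},\qquad g(\zeta,\xi):=\log\left|\frac{\zeta+\xi}{\zeta-\xi}\right|,\qquad U(\zeta):=\int_0^1g(\zeta,\xi)\psi(\xi)\,d\xi .$$

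**Lemma 1.** *We have $AU(t/l)=A-t/(2T)$ for $0<t\le l$. Moreover, $AU(s/l)=L-s/T$ and $-AU'(s/l)=l/T$.*

*Proof.* For $\zeta>1$, differentiate with respect to $b=1/\zeta$ and use $\int_0^1(1-b^2\xi^2)^{-1}(1-\xi^2)^{-1/2}d\xi=\frac\pi2(1-b^2)^{-1/2}$. This gives
$$U(\zeta)=\frac2\pi\Big[\arcsin\frac1\zeta-\beta\big(\zeta-\sqrt{\zeta^2-1}\big)\Big].$$
With the modulus removed from $g$, both sides continue analytically to the open first quadrant. Taking real parts as $\zeta$ approaches $(0,1]$ gives $U(\zeta)=1-2\beta\zeta/\pi$ there. By (4), this is the first claim.

At $\zeta=1/\sin\theta$, the displayed formula yields
$$U+\frac{4\beta}{\pi\sin\theta}=\frac2\pi(\theta+\sin\theta),\qquad -U'=\frac2\pi\cdot\frac{\sin^2\theta-\beta^2}{\cos\theta}=\frac{4\beta}\pi .$$
Multiplying by $A$ proves the other two claims. □

We next discretize $A\psi$. Let $\eta:=\min\{A,l/A\}^{-1/4}$, which tends to zero. Define $\xi_1:=\eta^2$ and successive points by $A\int_{\xi_j}^{\xi_{j+1}}\psi=1$. Let $N$ be maximal with $\xi_{N+1}\le1-\eta^2$.

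On $[\eta^2,1-\eta^2]$ we have $1/5\le\psi\le\eta^{-2}$. Hence $N\le A^{3/2}$, $\xi_{N+1}\to1$, and each cell $[\xi_j,\xi_{j+1})$ has length at least $\eta^2/A$.

Let $z_j$ be the least even integer that is at least $l\xi_j$. Since $l\eta^2/A\to\infty$, the point $z_j/l$ lies in the $j$-th cell and $z_{j+1}-z_j\ge l\eta^2/(2A)$. Define the Blaschke product
$$B(z):=\prod_{j=1}^N\frac{z-z_j}{z+z_j},$$
and let $B_j$ be the same product without its $j$-th factor. Note that $|B|=1$ on the imaginary axis.

**Lemma 2.** *The following hold uniformly in $j$ and $t$.*

*(a) $|B_j(z_j)|\ge\exp(-A+z_j/(2T)-o(A))$.*

*(b) $|B_j(t)|\le\exp(-A+t/(2T)+o(A))$ for $\eta l\le t\le l$.*

*(c) $\log B(s)=-L+s/T+o(L)$, and $\sum_j 2sz_j/(s^2-z_j^2)=s/T+o(L)$.*

*Proof.* Each cell has mass one and contains one point $z_i/l$. For any function $\varphi$, it follows that
$$\Big|\sum_i\varphi(z_i/l)-A\int_{\xi_1}^{\xi_{N+1}}\varphi\psi\Big|\le\text{the total variation of }\varphi\text{ on }[0,1]. \tag{5}$$
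Let $\Lambda:=\log(4A/\eta^2)=o(A)$. For $\zeta\le1$, take $\varphi:=\min\{g(\zeta,\cdot),\Lambda\}$. This function is unimodal, so its variation is at most $2\Lambda$. It equals $g(\zeta,\xi)$ whenever $|\zeta-\xi|\ge\eta^2/(2A)$.

For (a), take $\zeta=z_j/l$. The spacing of the points and (5) give $-\log|B_j(z_j)|\le AU(\zeta)+2\Lambda$. Now apply Lemma 1.

For (b), take $\zeta=t/l$. Then (5) gives $-\log|B_j(t)|\ge A\int_{\xi_1}^{\xi_{N+1}}\varphi\psi-3\Lambda$. This integral differs from $U(\zeta)$ by three terms.

- The interval $[0,\eta^2]$ contributes $O(\eta)$, because $g=O(\xi/\zeta)$ there.
- The interval $[\xi_{N+1},1]$ contributes $o(1)$ by Hölder's inequality. Indeed, $g(\zeta,\cdot)$ is bounded in $L^3$, and $\psi\in L^{3/2}$ near $1$.
- Capping $g$ at $\Lambda$ loses at most $\eta^{-2}\int_{|u|<\eta^2/(2A)}\log\frac{\eta^2}{2A|u|}\,du=1/A$.

Thus (b) follows from Lemma 1.

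For (c), take $\zeta=s/l\ge2/\sqrt3$. Both $g(\zeta,\xi)$ and $-\zeta\partial_\zeta g=2\zeta\xi/(\zeta^2-\xi^2)$ increase in $\xi$ and are $O(\theta\xi)$. By (5), their sums over the points $z_j/l$ equal $AU(\zeta)$ and $-\zeta AU'(\zeta)$, up to an error $O(\theta)+o(A\theta)=o(L)$. Lemma 1 completes the proof. □

Plain truncation corresponds to the error polynomial $x^{l+1}$. We now construct a replacement that is smaller on $[-\lambda,\lambda]$ and has controlled coefficients.

**Lemma 3.** *There is a real polynomial $q(x)=\sum_jq_jx^{z_j}$ with*
$$q(1)=1,\qquad \max_{|x|\le\lambda}|q(x)|\le e^{-L+o(L)},\qquad |q_j|\le e^{A-L+o(A)}\lambda^{-z_j/2}.$$

*Proof.* Define
$$\Phi(z):=\frac{2s}{(z+s)^2B(z)},\qquad a_j:=\operatorname*{Res}_{z=z_j}\Phi=\frac{4sz_j}{(z_j+s)^2B_j(z_j)},\qquad Q(u):=\sum_ja_ju^{z_j}.$$
Let $H(y):=\frac1{2\pi i}\int_{\operatorname{Re}z=2l}e^{zy}\Phi(z)\,dz$ be the inverse Laplace transform of $\Phi$. It vanishes for $y\le0$. Moving the contour to the imaginary axis gives, for every real $y$,
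$$|H(y)-Q(e^y)|\le\frac1{2\pi}\int_{\mathbb R}\frac{2s\,d\omega}{s^2+\omega^2}=1. \tag{6}$$
As $Q$ is even, $|Q|\le1$ on $[-1,1]$.

We bound $H(1/T)$ from below by exponential tilting. Fix $\kappa\in(0,0.1)$ and put $\sigma:=(1+\kappa)s$. Let $Y=\sum_jY_j$ with independent summands, where $Y_j=0$ with probability $(\sigma-z_j)/(\sigma+z_j)$, and otherwise $Y_j$ is exponential with rate $\sigma-z_j$. Then $\mathbb E e^{-uY}=B(\sigma)/B(\sigma+u)$. Comparing Laplace transforms shows that
$$H(y)=\frac1{B(\sigma)}\,\mathbb E\big[e^{\sigma Y}\,2s(y-Y)_+\,e^{-s(y-Y)}\big]. \tag{7}$$

We have $\mathbb EY=\sum_j2z_j/(\sigma^2-z_j^2)$. Since $z_j\le\sqrt3s/2$, the ratio $(s^2-z_j^2)/(\sigma^2-z_j^2)$ lies between $1-O(\kappa)$ and $(1+\kappa)^{-2}$. Lemma 2(c) therefore gives, eventually,
$$\frac\kappa T\le\frac1T-\mathbb EY\le\frac{O(\kappa)}T,\qquad \operatorname{Var}Y\le\sum_j\frac{2z_j}{\sigma^2-z_j^2}\cdot\frac2{\sigma-z_j}=O\Big(\frac1{T^2L}\Big).$$
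By Chebyshev's inequality, $1\le s(1/T-Y)\le O(\kappa L)$ with probability at least $1/2$.

Also, $\log B$ is concave on $(l,\infty)$, so Lemma 2(c) gives $\log B(\sigma)\le\log B(s)+O(\kappa L)$. Substituting into (7), we obtain
$$H(1/T)\ge e^{s/T-O(\kappa L)}/B(s)=e^{L-O(\kappa L)-o(L)}.$$
Since $\kappa$ is arbitrary, (6) implies $Q(1/\lambda)\ge e^{L-o(L)}$.

Set $q(x):=Q(x/\lambda)/Q(1/\lambda)$. The first two claims are immediate. The third follows from $|a_j|\le1/|B_j(z_j)|$ and Lemma 2(a). □

### 4.2 Algorithm

Given $q$, put $w_k:=1-\sum_{j:z_j\le k}q_j$. Then $\sum_{k=0}^lw_kx^k=(1-q(x))/(1-x)$. Our estimator is
$$\hat{\mathcal K}:=\sum_{k=0}^lw_k(\hat h_k-1). \tag{8}$$

**Algorithm 1: Weighted Monte Carlo Algorithm**

1. Compute $w_0,\dots,w_l$, which depend only on $l,\epsilon,T$.
2. Run $r$ independent walks in parallel from uniform starts. Each walk adds $w_k$ to its counter whenever $X_k=X_0$, for $0\le k\le l$.
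3. Return $n$ times the average counter, minus $\sum_kw_k$.

The only change to the inner loop of [1] is that a return at time $k$ adds $w_k$ instead of $1$.

**Theorem 1.** *Assume (1) and $c\le1/2$. There are weights for which Algorithm 1 succeeds on every chain with $\lambda_*\le\lambda$ and $n\ge T/\epsilon$, using*
$$r=O(T\epsilon^{-2})+T\epsilon^{-(1+o(1))\rho(c)}$$
*walks.*

*Proof.* Apply Lemma 3 with $(1+\kappa)L$ in place of $L$, where $\kappa\to0$ so slowly that $|q|\le\epsilon/2$ on $[-\lambda,\lambda]$. By (3), this changes $A$ by a factor $1+o(1)$. Since $N\le A^{3/2}$, we get
$$|w_k|\le1+D\lambda^{-k/2},\qquad D=e^{A-L+o(A)}.$$
The mean of (8) is $\sum_{i\ge2}(1-q(\lambda_i))/(1-\lambda_i)$, so its bias is at most $\epsilon\mathcal K/2$.

For the variance, consider one walk. For $b\in\{1,\lambda^{-1/2}\}$, let $W_b:=\sum_{k=0}^lb^k\mathbb 1\{X_k=X_0\}$. The Markov property gives
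$$\mathbb EW_b^2\le\frac2n\sum_v\sum_{j=0}^lb^{2j}(\mathbf P^j)_{v,v}\sum_{k=0}^lb^k(\pi_v+\lambda^k).$$
Since $c\le1/2$, we have $b^l\le\epsilon^{-1/4}$. The terms with $\pi_v$ therefore total at most $2(l+1)^2\epsilon^{-3/4}/n=o(T)$. The terms with $\lambda^k$ total at most
$$\frac{O(T)}n\sum_{i=1}^n\sum_{j=0}^l(b^2\lambda_i)^j .$$
Here $i=1$ contributes $O(T)(l+1)\epsilon^{-1/2}/n=o(T)$. For $i\ge2$, put $u:=b^2\lambda_i\in[-1,1]$. From $1-\lambda_i=(1-u)+u(1-b^{-2})$ we obtain
$$(1-\lambda_i)\sum_{j=0}^lu^j\le2+(l+1)(1-b^{-2}).$$
The right side is $2$ for $b=1$ and $O(L)$ for $b=\lambda^{-1/2}$.

Using $\mathcal K\ge n/4$, we conclude that
$$\operatorname{Var}\hat{\mathcal K}\le\frac{2n^2}r\big(\mathbb EW_1^2+D^2\,\mathbb EW_{\lambda^{-1/2}}^2\big)=O\Big(\frac{T(1+LD^2)}r\Big)\mathcal K^2 .$$
Finally, $\epsilon^{-2}LD^2=e^{2A+o(A)}$, and Chebyshev's inequality finishes the proof. □

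The median of $O(\log(1/\delta))$ repetitions fails with probability at most $\delta$. The same variance bound holds if equally many walks start from each node, as in the implementation of [1].

## 5 LOWER BOUNDS

### 5.1 Two Nearly Indistinguishable Mixtures

We use Le Cam's two-point method in the following form. Fix $T,\epsilon,l,r$. Suppose that two families of random inputs satisfy $\mathcal K/n\to a_\pm$ in probability as $n\to\infty$, and that
$$a_+-a_->\epsilon(a_++a_-). \tag{9}$$
A successful estimator tells the families apart, so its observations must have total variation distance at least $1/3-o(1)$. On the other hand, $r$ independent samples from two laws with $\chi^2$-divergence at most $1/(4r)$ have distance at most $\frac12(e^{1/4}-1)^{1/2}<0.27$.

For a probability measure $\mu_\pm$ on $[0,\lambda]$, draw $x$ from $\mu_\pm$, and let $S$ count the successes before the first failure in Bernoulli$(x)$ trials. Write $R_\pm$ for the law of $\min\{S,l\}$, and put $\Delta_k:=\int x^k\,d(\mu_+-\mu_-)$.

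**Lemma 4.** *There are probability measures $\mu_\pm$ on $[0,\lambda]$ with the following properties.*

*(a) $\Delta_k\ge0$ for all $k>l$, and $\Delta_k\ge e^{-L-o(L)}$ for $s\le k\le s+T$.*

*(b) $|\Delta_k|\le\lambda^{k/2}e^{-A+o(A)}$ for $0\le k\le l$.*

*(c) $\chi^2(R_+\|R_-)\le e^{-2A+o(A)}$.*

*Proof.* Let $J:=\lceil2A\rceil+1$ and
$$F(z):=B(z)\Big(\frac z{z+\eta l}\Big)^J\frac{sz^2}{(z+s)^3}.$$
This rational function vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $f$ on $(0,\infty)$.

We first bound $\|f\|_1$. At $z=i\omega$, the first $N+J$ factors have modulus at most one. The moduli of their derivatives sum to at most $(\sum_j2z_j+J\eta l)/\omega^2$, which is $O(Ls/\omega^2)$ by Lemma 2(c) and (4). Hence
$$|F(i\omega)|\le\frac s{\sqrt{s^2+\omega^2}},\qquad |F'(i\omega)|=O\Big(\frac{Ls}{s^2+\omega^2}\Big).$$
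Plancherel's theorem gives $\int(1+s^2y^2)f(y)^2dy=O(L^2s)$. By the Cauchy–Schwarz inequality, $\Gamma:=\max\{1,\|f\|_1\}=O(L)$.

Push $f(y)\,dy$ forward under $y\mapsto\lambda e^{-y}$, and let $\nu_\pm$ be the positive and negative parts of the resulting measure. They have equal mass because $F(0)=0$. Define
$$\mu_\pm:=\frac{\nu_\pm}\Gamma+\Big(1-\frac{\|f\|_1}{2\Gamma}\Big)\delta_\lambda .$$
Both measures give mass at least $1/2$ to $\lambda$, and $\Delta_k=\lambda^kF(k)/\Gamma$.

On $[l,\infty)$, the function $F$ is positive and $B$ is increasing. For $s\le k\le s+T\le2s$, we have $F(k)\ge B(s)e^{-J\eta l/s}/8$ and $J\eta l/s=o(L)$. Lemma 2(c) now gives (a).

On $[0,l]$, each of the $N+J+1$ factors of $F$ has modulus at most one and derivative $O(1/(\eta^2l))$. Omit any one factor. The product of the others is at most $e^{-A+t/(2T)+o(A)}$ in modulus. For $t\ge\eta l$, this follows from Lemma 2(b). For $t\le\eta l$, it holds because at least $2A$ of the remaining factors are at most $1/2$. Therefore
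$$|F(t)|+l|F'(t)|\le e^{-A+t/(2T)+o(A)}\qquad(0\le t\le l).$$
This proves (b), and for $k<l$ it also gives
$$|R_+(k)-R_-(k)|=|\Delta_k-\Delta_{k+1}|\le\lambda^{k/2}(1/l+1/T)\,e^{-A+o(A)} .$$
The atom at $\lambda$ ensures that $R_-(k)\ge\lambda^k(1-\lambda)/2$ for $k<l$ and $R_-(l)\ge\lambda^l/2$. Also, $R_+(l)-R_-(l)=\Delta_l$. Summing over $k$ yields
$$\chi^2(R_+\|R_-)\le O(1+T/l+l/T)\,e^{-2A+o(A)}.$$
The prefactor is $O(A)$ by (4), which proves (c). □

### 5.2 Reversible Chains

**Theorem 2.** *Under (1), $r^*=\Omega(T/\epsilon^2)$. If also $c\le c_*$, then $r^*\ge T\epsilon^{-(1-o(1))\rho(c)}$.*

*Proof.* Take a star with $n-1$ leaves. Leaf $v$ holds with probability $x_v\in[0,\lambda]$ and otherwise moves to the center. The center moves to each leaf with probability $n^{-2}$ and otherwise holds. This chain is ergodic and reversible.

Sort the $x_v$ as $x_{(1)}\ge x_{(2)}\ge\cdots$. Interlacing gives $\lambda_{i+1}\le x_{(i)}$, and the trace gives $\sum_i(x_{(i)}-\lambda_{i+1})<1/n$. For large $n$, we thus have $\lambda_*\le\lambda$ and $\mathcal K=\sum_v(1-x_v)^{-1}+o(1)$.

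Draw the $x_v$ independently from $(1-1/T)\delta_0+\mu_\pm/T$. Then $\mathcal K/n\to a_\pm$, where
$$a_\pm=1-\frac1T+\frac1T\int\frac{d\mu_\pm}{1-x}\le3,\qquad a_+-a_-=\frac1T\sum_{k\ge0}\Delta_k .$$
With probability tending to one as $n\to\infty$, the walks start at distinct leaves and none leaves the center. The observations can then be simulated from $r$ independent holding times with law $(1-1/T)\delta_0+R_\pm/T$. These two laws have divergence at most $\chi^2(R_+\|R_-)/T$. So whenever (9) holds,
$$r^*\ge\frac T{4\chi^2(R_+\|R_-)}. \tag{10}$$

For the first claim, take $\mu_\pm:=(\frac12\pm2\epsilon)\delta_\lambda+(\frac12\mp2\epsilon)\delta_0$. Then $a_+-a_-=(4+o(1))\epsilon$ and $a_++a_-\to3$. Moreover, $\chi^2(R_+\|R_-)\le\chi^2(\mu_+\|\mu_-)=O(\epsilon^2)$, so (10) applies.

For the second claim, fix $\kappa\in(0,0.1)$. Use Lemma 4 with $L':=(1-\kappa)L$, and denote the resulting parameters by $c'\le1/2$ and $A'$.

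If $\rho(c')<2+\kappa$, then $\rho(c)\le2+O(\kappa)$ by (3), and the first claim already gives the exponent $(1-O(\kappa))\rho(c)$.

Otherwise $A'\ge(1+\kappa/2)L'$. Parts (a) and (b) of the lemma then give
$$a_+-a_-\ge e^{-L'-o(L)}-e^{-A'+o(A')}>6\epsilon .$$
By (10) and part (c), $r^*\ge Te^{2A'-o(A')}$, and $A'\ge(1-\kappa)^2A$ by (3). Letting $\kappa\to0$ proves the claim. □

Combining the two bounds gives the trade-off.

**Theorem 3.** *Under (1),*
$$r^*=T\,\epsilon^{-(1+o(1))\max\{2,\rho(c)\}} .$$
*If $\liminf c>c_*$, then $r^*=\Theta(T/\epsilon^2)$. If $c\to0$, then*
$$\log\frac{r^*}T=\Big(\frac\pi4+o(1)\Big)\frac{T\log^2(1/\epsilon)}l .$$

*Proof.* Apply Theorems 1 and 2, using only the first $\lfloor TL/2\rfloor$ steps of each walk when $c>1/2$. By (3), $\rho(c)<2$ exactly when $c>c_*$. By (2), $\rho(c)\sim\pi/(4c)$ as $c\to0$. □

### 5.3 Unweighted Graphs

The star uses self-loops and small transition probabilities. The exponent does not depend on either feature.

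**Theorem 4.** *Assume (1), $\log T=o(L)$ and $\limsup c<c_*$. Suppose that an estimator succeeds for the simple random walk on all sufficiently large simple graphs with $\lambda_*\le\lambda$. Then $r\ge\epsilon^{-(1-o(1))\rho(c)}$, even if the estimator is also given the number of edges and the degree of every visited node.*

Since $T=\epsilon^{-o(1)}$ here, this matches Theorem 1.

*Proof.* Fix a small $\kappa>0$. Take $\mu_\pm$ from Lemma 4 with $T':=(1-\kappa)T$ and $L':=(1-\kappa)L$. For small enough $\kappa$, the corresponding $A'$ satisfies $A'\ge(1+\Omega(1))L'$ and $A'\ge(1-\kappa)^3A$. Every fixed power of $TL$ is $e^{o(L)}$.

*Gadgets.* Let $d:=\lceil(TL)^5\rceil$. To form a gadget, draw $x$ from $\mu_\pm$ and keep each edge of the complete graph $K_{d+1}$ independently with probability $x$.

Put $\bar\lambda:=e^{-1/T'}+\kappa/(4T)<\lambda$. Call a gadget *bad* if some node keeps more than $\bar\lambda d$ edges. By Hoeffding's inequality, this has probability $p\le e^{-(TL)^2}$. Remove all edges of a bad gadget.

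Let $\mathbf M$ be the resulting adjacency matrix divided by $d$, so that $\|\mathbf M\|\le\bar\lambda$. Define
$$a_\pm:=\frac{\mathbb E_\pm\operatorname{tr}(\mathbf I-\mathbf M)^{-1}}{d+1}=O(T).$$

We verify (9). Let $k_0:=\lceil TL^2\rceil$. Define $\gamma_j$ as $d+1$ times the sum, over $0\le k\le k_0$, of the probability that a $k$-step walk on $K_{d+1}$ is closed and uses exactly $j$ distinct edges. Such a walk survives in the gadget with probability $x^j$. Expanding the inverse in powers of $\mathbf M$ therefore gives
$$(d+1)(a_+-a_-)=\sum_j\gamma_j\Delta_j+O\big(dT\lambda^{k_0}+dk_0p\big),$$
and the error term is $e^{-\Omega(L^2)}$.

We have $\gamma_j\ge0$ and $\sum_j\gamma_j=e^{o(L)}$. Counting only cycles shows that, for $3\le j\le k_0$,
$$\gamma_j\ge(d+1)\,\frac{d(d-1)\cdots(d-j+2)}{d^j}\ge\frac12 .$$
The indices in the second assertion of Lemma 4(a) are $O(TL)$, so they lie in this range. Parts (a) and (b) give $a_+-a_-\ge e^{-L'-o(L)}$, which implies (9).

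*The graph.* Number the edges of $K_{d+1}$ from $1$ to $e_0:=\binom{d+1}2$. For a large integer $b$, form a *core*: a complete graph on $n_0:=2e_0b$ nodes, divided into blocks $V_i,V_i'$ for $1\le i\le e_0$. Each block is a copy of $\{1,\dots,b\}$.

Fix a $\lfloor\sqrt b\rfloor$-regular bipartite graph on $b+b$ nodes, and create an independent gadget for each of its edges $(y,y')$. Suppose that this gadget lacks its $i$-th edge $\{u,v\}$. We then delete the core edge between $y\in V_i$ and $y'\in V_i'$, and join $u$ to the former node and $v$ to the latter. Finally, we label all nodes uniformly at random.

The graph is simple. Gadget nodes have degree $d$ and core nodes have degree $n_0-1$, under either law. Each core node has at most $\sqrt b$ neighbors in gadgets, and $n_0=o(n)$ as $b\to\infty$.

Consider the block diagonal matrix formed by the matrices $\mathbf M$ and the $n_0\times n_0$ matrix with all entries $1/n_0$. The normalized adjacency matrix differs from it by $O(b^{-1/4})$ in operator norm. By Weyl's inequality, $\lambda_*\le\bar\lambda+o(1)<\lambda$. Together with the law of large numbers, Weyl's inequality also gives $\mathcal K/n\to a_\pm$.

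*The observations.* With probability tending to one as $b\to\infty$, the walks start in distinct gadgets, none leaves the core, and no core node is visited twice. Ignoring the alteration of bad gadgets changes each law by at most $rp$.

Each walk is then a walk on $K_{d+1}$ until it first tries a missing edge. After that it sees only new labels of degree $n_0-1$. Reveal the edges in order of first use. Given $x$, their statuses are independent Bernoulli$(x)$ trials, and at most $l$ are revealed. Hence all observations can be simulated from $r$ independent samples of $R_\pm$.

By Lemma 4(c), these samples have total variation distance below $0.27$ for all $r$ up to a bound $e^{2A'-o(A')}$. In that range $rp\to0$, since $A'=O(TL)$. Thus success requires $r\ge e^{2A'-o(A')}$. Letting $\kappa\to0$ completes the proof. □

## 6 DISCUSSION

The lower bounds allow arbitrary use of the trajectories. They therefore cover any rule that stops independent, uniformly started walks adaptively within $l$ steps.

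They concern guarantees that are independent of $n$, and their hard instances have $n\gg r$. They do not cover algorithms that restart at chosen nodes, or that launch walks from every node as the implementation in [1] does. We also do not treat fixed $T$, or lengths $l=O(\sqrt T\log(1/\epsilon))$.

Our weights are designed for the asymptotic exponent. We have not run experiments, and we do not claim a speed-up at any particular accuracy.

## 7 CONCLUSION

For independent, uniformly started walks on large reversible chains in the regime (1), we have determined the optimal exponent of the number of walks at every chain length. Reweighting the returns shortens the walks to any fixed fraction above $c_*=0.4155\ldots$ of the truncation length $T\log(1/\epsilon)$, while keeping their number at the optimal order $T/\epsilon^2$. Below $c_*$, the number of walks follows the cycloid (2), and no estimator in this model has a smaller exponent.
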